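# The Price of Dropouts: Fundamental Limits of Multi-Round Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A secure sum of $K$ i.i.d. local models lets the server explain only a $1/K$ fraction of the variance of any one of them. When users drop out, the summed set changes from round to round and the server learns more. So et al. limited this leakage by making users participate in fixed batches. A batch is usable only when all its members are online, so batches can have only logarithmic size. We prove that this loss is unavoidable.

Consider $N$ users, each offline with probability $p$, and $J$ rounds that each aggregate about $K$ high-dimensional models. We show that the least possible explained fraction is $1/T$, where $T=\Theta(\min\{K,\ N/J+\ln(eN/K)\})$. For long training runs with $\ln(N/K)\ll K\ll N$, we obtain the sharp value
$$T=(1+o(1))\,\frac{\ln(N/K)}{\ln(1/(1-p))},$$
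which batch partitioning attains. The converse allows adaptive selection, nonlinear aggregation, correlated noise, and a trusted aggregator with unlimited secret memory. The attack is linear regression.

## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly aggregating local models computed by its users. Secure aggregation (Bonawitz et al. 2017) shows the server the sum of these models and nothing else. The hope is that each user is then hidden among the $K$ participants of the round.

So, Ali, Güler, Jiao and Avestimehr (2023) showed that this protection decays over many rounds. If participants are chosen at random and the models change slowly, about $N$ sums determine all $N$ models. Their remedy is to fix batches of $T$ users and aggregate only whole batches.

This remedy is expensive. If each user is offline with probability $p$, only $N(1-p)^T$ users are usable in an average round. Filling $K$ places therefore limits $T$ to about
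$$\Lambda=\frac{\ln(N/K)}{\ln(1/(1-p))}.\tag{1}$$
For $N=10^6$, $K=10^3$ and $p=0.1$, we get $\Lambda\approx66$. Without dropouts, $T=K$ is possible.

So et al. also showed that batches are necessary under their definition of privacy. That definition concerns plain sums, and it requires groups of users to have exactly equal coefficients in every combination the server can form. It leaves open the question a system designer cares about. *If we only require that the server cannot estimate anyone's model, can a better protocol keep the protection of a single round?*

**Contributions.** We answer this question negatively and determine the best protection that is possible.

1. We prove a converse for general aggregation protocols (Theorem 1). After about $N$ rounds of any accurate protocol, regression explains an $\Omega(1/(1+\Lambda))$ fraction of the variance of most participants' private vectors.
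2. We determine the optimal privacy up to constants for all $N$, $K$ and $J$. For long runs we find the leading constant, and batch partitioning attains it (Theorem 2).
3. For noiseless weighted sums, we show that long-run participation is at most $eN(1-p)^T$ (Theorem 3). This is $e$ times the expected number of users that batching leaves usable.

## 2 Related Work

The closest work is So et al. (2023), from which we take the dropout model, the static test of privacy and batch partitioning. Lam et al. (2021) separated individual updates from repeated aggregates. Deer, Ali and Avestimehr (2022) studied a weaker notion, which only forbids the exact recovery of sparse combinations. Wolinsky, Syta and Ford (2013) used groups that act together to resist intersection attacks in anonymous communication.

Elkordy et al. (2023) gave upper bounds on the mutual information leaked by secure sums. Their bounds decay inversely with the number of participants and grow linearly with the number of rounds. We give lower bounds, and they hold for every protocol in our model. These include stateful protocols, such as that of Ball et al. (2024).

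Reconstruction attacks (Dinur and Nissim 2003) and factorization lower bounds (Edmonds, Nikolov and Ullman 2020) concern queries imposed on the data holder. Here the protocol chooses its own queries, and only has to avoid the offline users.

Our main inequality, Lemma 1, is a relative of $\varepsilon$-net and margin bounds (Haussler and Welzl 1987; Larsen and Schalburg 2025), with the offline users as the training sample. Those bounds suggest the logarithmic order. We need the sharp constant, and we need it for real weights that vary across many scales.

The proof uses three known tools: the trace-exponential method of Ahlswede and Winter (2002), Maurey's sampling argument (Pisier 1981), and Marton's coupling inequality. The rank-decay step in Theorem 3 is a standard idea from matroid sampling (Karger 1998; Calinescu et al. 2007).

## 3 System Model

### 3.1 Users and Local Models

There are $N$ users and $J$ rounds. In each round, every user is independently offline with probability $p\in(0,1)$. Let $\mathcal U_t$ be the set of online users in round $t$.

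User $i$ has a private vector $X_i\in\mathbb R^d$. Her local model in round $t$ is $x_i^{(t)}=O_tX_i$, where $O_t$ is an orthogonal matrix. We use two data models.

- **Static model.** Here $O_t=I$, as in So et al. The $X_i$ are independent and centered, with $\mathbb E\|X_i\|^2=d$. Their laws are otherwise arbitrary.
- **Drifting model.** The $X_i$ are standard Gaussian and the $O_t$ are Haar distributed, all independently.

The matrix $O_t$ represents the dependence of the local models on the current state of training. The protocol treats local models as opaque vectors and is not given $O_t$. If a protocol's guarantees hold for every fixed sequence of orthogonal matrices, then by averaging they hold in the drifting model.

**Threat Model.** The server is honest but curious. It knows the protocol, who was online, who was selected, and the matrices $O_t$. It sees the outputs of the protocol, but not its random coins or internal state.

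### 3.2 Multi-round Aggregation Protocols

In round $t$, the protocol selects $\mathcal S_t\subseteq\mathcal U_t$ with $|\mathcal S_t|\le K$, where $1\le K\le N$. The *history* is $\omega_t=(\mathcal U_s,\mathcal S_s)_{s\le t}$. The set $\mathcal S_t$ may be any randomized function of $\omega_{t-1}$ and $\mathcal U_t$. The protocol then outputs
$$y_t=f_t\Big(\omega_t,\ R,\ (x_i^{(t)})_{i\in\mathcal S_t},\ (x_i^{(s)})_{i\in[N],\,s<t}\Big)\in\mathbb R^d.\tag{2}$$
Here $R$ is secret randomness shared by all rounds, and $f_t$ is any measurable function with $\mathbb E\|y_t\|^2<\infty$. The history, the data and $R$ are mutually independent.

Thus the aggregator may know every past model of every user. It lacks only the current models of the users it did not select.

A protocol is *memoryless* if $f_t$ ignores its last argument. This class contains weighted sums, medians, clipping, quantization, secret subsampling, and noise correlated across users and rounds.

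**Key Metrics.**

1. **Multi-round Privacy.** For a fixed history, the leakage about user $i$ is
$$\ell_i^{(t)}=\frac1d\,\mathbb E\,\big\|\mathbb E[X_i\mid (y_s,O_s)_{s\le t}]\big\|^2.$$
This is the fraction of variance explained by the server's best estimate. A protocol has *privacy $T$* if $\ell_i^{(J)}\le1/T$ for all $i$ and all histories of positive probability.

2. **Effective Cardinality.** We measure accuracy by
$$C=N-\frac1{Jd}\sum_{t=1}^J\mathbb E\,\Big\|y_t-\sum_{i=1}^Nx_i^{(t)}\Big\|^2.$$
If $y_t$ is the plain sum over $\mathcal S_t$, then $C=\frac1J\sum_t\mathbb E|\mathcal S_t|$. This is the average aggregation cardinality of So et al., taken over $J$ rounds.

**Remark 1** (Relation to Earlier Notions). Consider noiseless sums of static standard Gaussian models, and let $V$ be the span of the participation vectors. Then $\ell_i^{(J)}=\max_{0\ne v\in V}v_i^2/\|v\|^2$. The definition of So et al. makes each nonzero entry of $v$ appear at least $T$ times, so it implies privacy $T$. Privacy $T$ in turn implies their weak notion, that every nonzero $v\in V$ has at least $T$ nonzero entries. Unlike the weak notion, it also excludes combinations dominated by one user.

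### 3.3 Baseline Schemes

**Batch Partitioning** (So et al.). Fix $\lfloor N/T\rfloor$ disjoint batches of size $T\le K$. Select $\lfloor K/T\rfloor$ fully online batches at random and output their sum. If fewer are available, we use all of them rather than skip the round.

**Noisy Round Robin.** Fix $\lfloor N/K\rfloor$ disjoint groups of size $K$ and visit them cyclically. Select the online members of the current group. Output $\frac{1-p}2\big(\sum_{i\in\mathcal S_t}x_i^{(t)}+z_t\big)$, with fresh noise $z_t\sim\mathcal N(0,KI)$.

## 4 Proposed Attack: Multi-round Regression

Fix a history. Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^d$-valued functions of the data and $R$, with $\langle Y,Y'\rangle_{\mathcal H}=\mathbb E[Y^\top Y']/d$. In both data models, $X_1,\dots,X_N$ are orthonormal in $\mathcal H$. The attack has two components.

**Component 1 (Undoing the drift).** The server computes $Y_t=O_t^\top y_t$.

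**Component 2 (Regression).** Let $\Pi_t$ be the orthogonal projection in $\mathcal H$ onto $\mathrm{span}(Y_1,\dots,Y_t)$, with $\Pi_0=0$. The server estimates $X_i$ by $\Pi_tX_i$. This is a linear combination of $Y_1,\dots,Y_t$ whose coefficients depend only on the protocol, the data model and the history. It explains the fraction
$$r_i^{(t)}=\|\Pi_tX_i\|_{\mathcal H}^2\le\ell_i^{(t)}.$$

Given $T\ge1$, let $\mathcal P_t=\{i:r_i^{(t)}\le1/T\}$ be the set of *protected* users, and call the others *exposed*. The fraction of places filled by exposed users is
$$\phi_T=\frac1{JK}\sum_{t=1}^J\mathbb E\,|\mathcal S_t\setminus\mathcal P_t|.$$
A protocol with privacy $T$ has $\phi_T=0$.

**Example 1** ($N=3$, $K=2$). The outputs $X_1+X_2$ and $X_2+X_3$ determine no model exactly. Even so, $r_i^{(2)}=2/3$ for all three users.

The attack succeeds for the following reason. Each output either adds substantially to the server's knowledge, or nearly repeats a combination the server already knows. The first option cannot be used often without exposing users. The second needs a known combination that vanishes on a fresh random set of offline users. We show that such a combination is useful only when the known combinations are already concentrated on about $\Lambda$ users each.

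## 5 Theoretical Results

### 5.1 A Converse for All Protocols

**Theorem 1.** *For every $p\in(0,1)$ and $\varepsilon>0$ there is a constant $c=c(p,\varepsilon)$ such that the following holds. Put*
$$A=\min\Big\{K,\ (1+\varepsilon)\Lambda+c\Big(1+\frac NJ\Big)\Big\}.$$
*In the drifting model, every protocol with $C\ge0$ satisfies, for all $T\ge1$,*
$$\sqrt{\frac CK}\ \le\ \sqrt{\phi_T}+\sqrt{\frac AT}+c\sqrt{\frac Nd}.\tag{3}$$
*In the static model, every memoryless protocol with $C\ge0$ satisfies (3) without the last term, for every $d\ge1$.*

Appendices A and B contain the proof. Apart from the last term, the theorem says that privacy $T$ forces $CT\le KA$.

**Remark 2** (Most Participants Are Exposed). Suppose that $C\ge0.9K$ and that the last term of (3) is at most $0.01$. Taking $T=100A$ gives $\phi_T>0.7$. So the leakage affects typical participants.

**Remark 3** (The Two Data Models). With static models, a protocol with memory can repeat its first output forever and leak nothing further. Static models are therefore not the worst case for such protocols, and the drifting model removes this shortcut. Some condition on $d$ is also needed, since for $d\le K$ the selected models can reveal $O_tO_{t-1}^\top$ to the aggregator.

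**Remark 4** (Differential Privacy). Let the $X_i$ be static uniform signs. Suppose the whole output sequence of a memoryless protocol is $\varepsilon_0$-differentially private for each history. Every posterior mean is then at most $\tanh(\varepsilon_0/2)$ in absolute value, so $C\le AK\tanh^2(\varepsilon_0/2)$. Reusing one randomized response per user, as in RAPPOR (Erlingsson, Pihur and Korolova 2014), already contributes $\tanh^2(\varepsilon_0/2)$ to $C$ per participant. With $K$ participants and $J\ge N$, a trusted memoryless aggregator thus gains only a factor $O(1+\Lambda)$ over the local model.

### 5.2 The Optimal Multi-round Privacy

**Theorem 2.** *Fix $p\in(0,1)$ and consider the drifting model.*

*(a) There is $c'=c'(p)$ such that, whenever $d\ge c'N$, the best privacy among protocols with $C\ge(1-p)^2K/8$ is*
$$\Theta\Big(\min\Big\{K,\ \frac NJ+\ln\frac{eN}K\Big\}\Big).$$
*The implied constants depend only on $p$.*

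*(b) Suppose $N/K\to\infty$, $\Lambda=o(K)$, $N/J=o(\Lambda)$ and $N=o(d)$. Every protocol with $C\ge(1-o(1))K$ has privacy at most $(1+o(1))\Lambda$. Batch partitioning attains $C=(1-o(1))K$ with privacy $(1-o(1))\Lambda$.*

*Both parts also hold for memoryless protocols on static standard Gaussian models, with no condition on $d$.*

The proof is in Appendix C.

**Remark 5** (Three Phases). Privacy of order $K$ can be kept for about $N/K$ rounds. The best privacy then decays like $N/J$. After about $N/\Lambda$ rounds it settles at the level that batching provides forever.

### 5.3 An Explicit Bound for Weighted Sums

The constant $c$ in Theorem 1 is not optimized. For noiseless sums there is a bound that is useful at practical sizes.

**Theorem 3.** *Consider static standard Gaussian models. Let $y_t=\sum_{i\in\mathcal S_t}w_{t,i}X_i$, with nonzero real weights determined by $\omega_t$. If the protocol has privacy $T$, then*
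$$\frac1J\sum_{t=1}^J\mathbb E|\mathcal S_t|\ \le\ eN(1-p)^T+\frac{KN}{TJ}.$$

The proof is in Appendix D. In the numerical example of Section 1, keeping $K$ participants per round in the long run forces $T<76$.

## 6 Conclusion

Under random dropouts, accurate aggregation can hide a user in the long run only as well as a sum of about $\ln(N/K)/\ln(1/(1-p))$ models would. Batch partitioning meets this limit asymptotically. Noise, nonlinearity, secret state and trusted hardware do not improve it.

The converse assumes independent and visible dropouts, and a selected set that does not depend on the data. For protocols with memory, it also uses the drifting model with $d$ large compared to $N$. A stronger guarantee has to leave this model, for example by hiding who is online or by waiting for absent users.

---

**Organization.** Appendix A proves an inequality about one round of dropouts. Appendices B, C and D prove Theorems 1, 2 and 3. Throughout, $\theta=\ln(1/(1-p))$ and $x_+=\max\{x,0\}$.

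## A Vectors That Vanish on a Random Set

In this appendix, $Q$ is an $n\times n$ positive semidefinite matrix with all $Q_{ii}\le1$.

**Lemma 1** (Dropout inequality). *Let $0<\vartheta<\theta$. There are $\gamma,b_0,c_0>0$, depending only on $p$ and $\vartheta$, with the following property. Let $\mathcal U\subseteq[n]$ contain each index independently with probability $1-p$, and define*
$$G(b)=\max_{\mathrm{supp}(w)\subseteq\mathcal U}\Big\{\sum_i(2w_i-b)_+-w^\top(Q+\gamma bI)^{-1}w\Big\}\ \ge0.$$
*Then $\mathbb E\,G(b)\le c_0\,n\,e^{-\vartheta b}$ for all $b\ge b_0$.*

We reveal the dropouts in two waves. The first wave leaves few large eigenvalues. The second shows that these few directions contribute little.

**Lemma 2** (First wave). *Let $0<\theta_2<\theta_1$. There is $c_1=c_1(\theta_1,\theta_2)$ with the following property. Let $\lambda>0$ and $a\ge c_1\lambda$. Let $\mathcal U'$ contain each index independently with probability $e^{-\theta_1}$. Let $F$ be the inverse of the principal submatrix of $(Q+\lambda I)^{-1}$ on $\mathcal U'$. Then $F\preceq aI+B$ for a matrix $B\succeq0$, determined by $\mathcal U'$, with*
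$$\mathbb E\operatorname{tr}B\le ne^{-\theta_2a}/\theta_2.$$

*Proof.* Fix $\alpha\in(\theta_2,\theta_1)$. Put $\zeta_i=\alpha$ for $i\in\mathcal U'$ and $\zeta_i=-\beta$ otherwise. Since $0<\alpha<\theta_1$, we can choose $\beta>0$ so that $\mathbb Ee^{\zeta_i}=1$.

Let $q_i$ be the columns of $Q^{1/2}$, so that $\|q_i\|\le1$. Let $M=\sum_i\zeta_iq_iq_i^\top$. By Jensen's inequality, $\mathbb Ee^{\zeta_i\|q_i\|^2}\le1$, and hence $\mathbb E\exp(\zeta_iq_iq_i^\top)\preceq I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{M_1+M_2}\le\operatorname{tr}(e^{M_1}e^{M_2})$ for symmetric matrices. Applying it to one independent summand at a time gives
$$\mathbb E\operatorname{tr}e^M\le n.\tag{4}$$

For $w$ supported on $\mathcal U'$, put $u=Q^{1/2}(Q+\lambda I)^{-1}w$ and $g=\lambda(Q+\lambda I)^{-1}w$. Then
$$Q^{1/2}u=w-g,\qquad \|u\|^2+\|g\|^2/\lambda=w^\top F^{-1}w.\tag{5}$$
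For all reals $w_i,g_i$ we have $\alpha(w_i-g_i)^2\ge\theta_2w_i^2-\frac{\alpha\theta_2}{\alpha-\theta_2}g_i^2$. With $c_1=\max\{\alpha/(\alpha-\theta_2),\ \beta/\theta_2\}$, this gives
$$u^\top Mu=\alpha\sum_{i\in\mathcal U'}(w_i-g_i)^2-\beta\sum_{i\notin\mathcal U'}g_i^2\ \ge\ \theta_2\big(\|w\|^2-c_1\|g\|^2\big).$$
Let $M'$ be the positive part of the matrix $M/\theta_2-aI$. Since $c_1\lambda\le a$, we get from (5) that
$$\|w\|^2\le a\,w^\top F^{-1}w+u^\top M'u.$$

Now substitute $w=F^{1/2}v$. By (5), $u=Lv$ for a linear map $L$ of norm at most one. Therefore $F\preceq aI+B$ with $B=L^\top M'L$. Finally, $x_+\le e^x$ gives
$$\operatorname{tr}B\le\operatorname{tr}M'\le e^{-\theta_2a}\operatorname{tr}(e^M)/\theta_2,$$
and (4) completes the proof. ∎

We also use Marton's inequality (Boucheron, Lugosi and Massart 2013, Section 8.1). *If $\mu$ is a product measure on $\{0,1\}^n$ and $\nu$ is any probability measure, there is a coupling of $\xi\sim\nu$ and $\xi'\sim\mu$ with $\sum_i\Pr[\xi_i\ne\xi_i']^2\le\frac12D(\nu\|\mu)$.*

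*Proof of Lemma 1.* Fix $\vartheta<\theta_2<\theta_1<\theta$, and fix $\eta\in(0,1/6)$ with $(1-6\eta)\theta_2>\vartheta$. Put
$$\sigma=1-e^{\theta_1-\theta},\qquad\gamma=\min\{\eta^2\sigma,\ (1-6\eta)/c_1\}.$$
Assume $b\ge\max\{1/(\eta^2\sigma),\,1/\theta\}$.

Draw $\mathcal U'$ as in Lemma 2. Independently, draw i.i.d. Bernoulli($\sigma$) variables $\xi_1,\dots,\xi_n$. The set $\mathcal U=\{i\in\mathcal U':\xi_i=0\}$ has the required law. Take $F$ and $B$ from Lemma 2 with $\lambda=\gamma b$ and $a=(1-6\eta)b$. Write $\|w\|_*^2=w^\top(Q+\gamma bI)^{-1}w$.

Let $w=w(\mathcal U)$ attain $G(b)$. Put $S=\{i:2w_i>b\}$ and $k=\mathbb E|S|$. Then
$$\mathbb EG(b)=2\,\mathbb E\langle\mathbf 1_S,w\rangle-bk-\mathbb E\|w\|_*^2.\tag{6}$$

Form $Z$ by keeping each element of $S$ independently with probability $\rho=\eta^4\sigma^4/(\theta b)\le1$. Define
$$m=\mathbb E[\mathbf 1_S\mid\mathcal U',Z]\in[0,1]^n.$$
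This vector is supported on $\mathcal U'$, and $\mathbb E\|m\|^2+\mathbb E\|\mathbf 1_S-m\|^2=k$. We bound the contributions of $\mathbf 1_S-m$ and $m$ to (6) separately.

**First Part (The sample $Z$ predicts the large directions).** The matrix $B$ is determined by $\mathcal U'$, and a conditional mean minimizes every positive semidefinite quadratic loss. Comparing $m$ with the predictor $\mathbf 1_Z/\rho$ therefore gives
$$\mathbb E(\mathbf 1_S-m)^\top B(\mathbf 1_S-m)\le\frac{1-\rho}\rho\,\mathbb E\sum_{i\in S}B_{ii}\le\frac{\mathbb E\operatorname{tr}B}\rho.$$
Next, since $\|w\|_*^2=w^\top F^{-1}w$,
$$2\langle\mathbf 1_S-m,w\rangle\le(1-2\eta)\|w\|_*^2+\frac{(\mathbf 1_S-m)^\top F(\mathbf 1_S-m)}{1-2\eta}.$$
Using $F\preceq aI+B$ and $1-6\eta\le(1-2\eta)(1-4\eta)$, we obtain
$$2\,\mathbb E\langle\mathbf 1_S-m,w\rangle\le(1-2\eta)\,\mathbb E\|w\|_*^2+(1-4\eta)bk+\frac{2\,\mathbb E\operatorname{tr}B}\rho.\tag{7}$$

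**Second Part (The sample says little about the second wave).** Compare the law of $Z$ with the law proportional to $e^{-\theta b|Z|}$ on subsets of $[n]$. Gibbs' inequality bounds the entropy of $Z$:
$$H(Z)\le\theta b\,\mathbb E|Z|+n\ln(1+e^{-\theta b})\le\eta^4\sigma^4k+ne^{-\theta b}.\tag{8}$$
Let $\mu$ be the law of $\xi$, and let $\nu$ be its conditional law given $(\mathcal U',Z)$. Since $\xi$ is independent of $\mathcal U'$,
$$\mathbb ED(\nu\|\mu)=I(\xi;Z\mid\mathcal U')\le H(Z).$$

Apply Marton's coupling for each value of $(\mathcal U',Z)$. This produces $\xi'\sim\mu$ independent of $(\mathcal U',Z)$. Define
$$h_i=m_i(1-\xi_i'/\sigma),\qquad z_i=m_i\,\xi_i'\,(1-\xi_i)\in[0,1].$$
Because $w_i=0$ whenever $\xi_i=1$, we have
$$\langle m,w\rangle=\langle h,w\rangle+\langle z,w\rangle/\sigma.\tag{9}$$

Given $(\mathcal U',Z)$, the $h_i$ are independent and centered, with variance at most $m_i^2/\sigma$. Hence
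$$\mathbb E\,h^\top(Q+\gamma bI)h\le(1+\gamma b)k/\sigma\le2\eta^2bk.$$
Since $2\langle h,w\rangle\le\eta\|w\|_*^2+h^\top(Q+\gamma bI)h/\eta$, it follows that
$$2\,\mathbb E\langle h,w\rangle\le\eta\,\mathbb E\|w\|_*^2+2\eta bk.\tag{10}$$

The vector $z$ has small mass. Indeed, $z_i\le m_i\mathbf 1\{\xi_i\ne\xi_i'\}$. Cauchy–Schwarz, Marton's inequality and (8) give
$$2\,\mathbb E\sum_iz_i\le\sqrt{2kH(Z)}\le\eta^2\sigma^2k+\frac{H(Z)}{2\eta^2\sigma^2}\le2\eta^2\sigma^2k+\frac{ne^{-\theta b}}{\eta^2\sigma^2}.\tag{11}$$

**Third Part (Recursion over scales).** Small mass alone does not control $\langle z,w\rangle$, because $w$ may have very large entries. We charge these entries to $G(2b)$.

Use $\eta\sigma w$ as a candidate in the definition of $G(2b)$. Since $(Q+2\gamma bI)^{-1}\preceq(Q+\gamma bI)^{-1}$,
$$\sum_iz_i(2\eta\sigma w_i-2b)\le\sum_i(2\eta\sigma w_i-2b)_+\le G(2b)+\eta^2\sigma^2\|w\|_*^2.$$
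Divide by $\eta\sigma^2$ and apply (11):
$$\frac2\sigma\,\mathbb E\langle z,w\rangle\le\eta\,\mathbb E\|w\|_*^2+2\eta bk+\frac{bne^{-\theta b}}{\eta^3\sigma^4}+\frac{\mathbb EG(2b)}{\eta\sigma^2}.\tag{12}$$

Insert (7), (9), (10) and (12) into (6). The terms in $\mathbb E\|w\|_*^2$ cancel, and so do the terms in $bk$. Lemma 2 then gives
$$\mathbb EG(b)\le\frac{2\theta b\,ne^{-(1-6\eta)\theta_2b}}{\theta_2\eta^4\sigma^4}+\frac{bne^{-\theta b}}{\eta^3\sigma^4}+\frac{\mathbb EG(2b)}{\eta\sigma^2}\le c_2\big(ne^{-\vartheta b}+\mathbb EG(2b)\big),$$
where $c_2$ depends only on $p$ and $\vartheta$.

The recursion terminates. If $b\ge2n$, then $Q+\gamma bI\preceq bI$, because $\|Q\|\le n$ and $\gamma<1/2$. Since $(2w_i-b)_+\le w_i^2/b$, we get $G(b)=0$ for such $b$.

Iterating the recursion and using $2^j\ge j+1$,
$$\mathbb EG(b)\le n\sum_{j\ge0}c_2^{j+1}e^{-\vartheta2^jb}\le n\sum_{j\ge0}\big(c_2e^{-\vartheta b}\big)^{j+1}\le2c_2ne^{-\vartheta b},$$
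provided that $c_2e^{-\vartheta b}\le1/2$. All the conditions on $b$ hold beyond some $b_0(p,\vartheta)$. ∎

## B The Converse: Proof of Theorem 1

Fix a history $\omega_t$. Let $\bar Y=Y_t/\|Y_t\|_{\mathcal H}$, with $\bar Y=0$ if $Y_t=0$. Define the *effective weights* $v_i=\langle\bar Y,X_i\rangle_{\mathcal H}$. Bessel's inequality gives $\sum_iv_i^2\le1$.

Put $\kappa=K/d$ in the drifting model, and $\kappa=0$ for a memoryless protocol in the static model.

**Lemma 3** (Unselected users have little weight). *We have $\sum_{j\notin\mathcal S_t}v_j^2\le\kappa$.*

*Proof.* Let $j\notin\mathcal S_t$. In the static memoryless case, $Y_t$ is independent of the centered vector $X_j$, so $v_j=0$.

In the drifting case, let $P$ be the orthogonal projection of $\mathbb R^d$ onto $\mathrm{span}\{X_i:i\in\mathcal S_t\}$. Replace $O_t$ by $O_t(2P-I)$. By invariance of Haar measure, this preserves the joint law of the data and $R$. It leaves every argument of (2) unchanged, and it negates $O_t(I-P)X_j$. Therefore $\mathbb E[y_t^\top O_t(I-P)X_j]=0$, which means that $v_j=\langle\bar Y,PX_j\rangle_{\mathcal H}$.

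The vectors $X_j$ with $j\notin\mathcal S_t$ are independent of each other and of $P$. So the $PX_j$ are orthogonal in $\mathcal H$, and each has squared norm at most $K/d$. Bessel's inequality finishes the proof. ∎

**First Part (Accuracy in terms of the weights).** The contribution of round $t$ to the effective cardinality is
$$N-\Big\|Y_t-\sum_iX_i\Big\|_{\mathcal H}^2=2\|Y_t\|_{\mathcal H}\sum_iv_i-\|Y_t\|_{\mathcal H}^2\le\Big(\sum_iv_i\Big)^2.$$
Let $W_t=\sum_{i\in\mathcal S_t\cap\mathcal P_t}v_i$. By Cauchy–Schwarz and Lemma 3,
$$\Big|\sum_iv_i\Big|\le\sqrt{|\mathcal S_t\setminus\mathcal P_t|}+|W_t|+\sqrt{N\kappa}.$$
Take the $L^2$ norm over a uniformly random round and the random history. With $\overline W=\frac1J\sum_t\mathbb EW_t^2$, Minkowski's inequality gives
$$\sqrt C\le\sqrt{K\phi_T}+\sqrt{\overline W}+\sqrt{N\kappa}.\tag{13}$$

Since $\Pi_t\bar Y=\bar Y$, we have $v_i=\langle\bar Y,\Pi_tX_i\rangle_{\mathcal H}$. Thus $|v_i|\le T^{-1/2}$ for $i\in\mathcal P_t$, and
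$$T\,\overline W\le K^2.\tag{14}$$

**Second Part (Comparison with the previous round).** Define the Gram matrix
$$Q=\big(T\langle\Pi_{t-1}X_i,\Pi_{t-1}X_j\rangle_{\mathcal H}\big)_{i,j\in\mathcal P_{t-1}}.$$
Its diagonal entries are at most one. It is determined by $\omega_{t-1}$, so it is independent of $\mathcal U_t$.

We measure the new leakage in round $t$ by
$$\delta_t=T\sum_{i\in\mathcal P_t}\big(r_i^{(t)}-r_i^{(t-1)}\big)+|\mathcal P_{t-1}\setminus\mathcal P_t|.$$
The sets $\mathcal P_t$ decrease with $t$. Summed over all rounds, each user contributes at most one to each of the two terms. So every history satisfies
$$\sum_{t=1}^J\delta_t\le2N.\tag{15}$$

For $i\in\mathcal P_{t-1}$, put
$$w_i=\sqrt T\,v_i\,\mathbf 1\{i\in\mathcal S_t\cap\mathcal P_t\},\qquad w_i'=\sqrt T\,\langle\bar Y,\Pi_{t-1}X_i\rangle_{\mathcal H}.$$
Cauchy–Schwarz in $\mathcal H$ gives $\langle z,w'\rangle^2\le z^\top Qz$ for every vector $z$.

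We now compare $w$ with $w'$. For $i\in\mathcal P_{t-1}\setminus\mathcal P_t$, we have $|w_i-w_i'|=|w_i'|\le1$. For $i\in\mathcal P_t$,
$$w_i-w_i'=\sqrt T\,\langle\bar Y,(\Pi_t-\Pi_{t-1})X_i\rangle_{\mathcal H}-\sqrt T\,v_i\,\mathbf 1\{i\notin\mathcal S_t\}.$$
The square of the first term is at most $T(r_i^{(t)}-r_i^{(t-1)})$. Together with Lemma 3, this gives $\|w-w'\|^2\le2(\delta_t+T\kappa)$.

Put $\lambda_t=2(\delta_t+T\kappa)/\varepsilon$. For every $z$,
$$\langle z,w\rangle^2\le\Big(\sqrt{z^\top Qz}+\|w-w'\|\,\|z\|\Big)^2\le(1+\varepsilon)\,z^\top(Q+\lambda_tI)z.$$
Taking $z=(Q+\lambda I)^{-1}w$ shows that
$$w^\top(Q+\lambda I)^{-1}w\le1+\varepsilon\quad\text{for every positive }\lambda\ge\lambda_t.\tag{16}$$

**Third Part (Applying the dropout inequality).** Take $\vartheta=\theta/(1+\varepsilon)$ in Lemma 1. Let $G_t$ be the function defined there for $Q$ and the set $\mathcal U_t\cap\mathcal P_{t-1}$. Put
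$$b_*=b_0+(1+\varepsilon)\Lambda,\qquad b_t=b_*+\lceil\lambda_t/\gamma\rceil.$$

The vector $w$ is supported on at most $K$ online users, and $\sum_iw_i=\sqrt T\,W_t$. By (16), for every real $\tau$, the candidate $\tau w$ gives
$$G_t(b_t)\ge2\tau\sqrt T\,W_t-b_tK-(1+\varepsilon)\tau^2.$$
Optimizing over $\tau$ yields
$$TW_t^2\le(1+\varepsilon)\big(b_tK+G_t(b_t)\big).\tag{17}$$

The number $b_t$ depends on $\mathcal U_t$, so we use the bound $G_t(b_t)\le\sum_{j\ge0}G_t(b_*+j)$. Conditionally on $\omega_{t-1}$, Lemma 1 applies to each term. Since $e^{-\vartheta b_*}\le K/N$,
$$\mathbb EG_t(b_t)\le\frac{c_0Ne^{-\vartheta b_*}}{1-e^{-\vartheta}}\le\frac{c_0K}{1-e^{-\vartheta}}.$$

Average (17) over $t$ and use (15). For a constant $c_3=c_3(p,\varepsilon)$,
$$\frac{T\,\overline W}K\le(1+\varepsilon)^2\Lambda+c_3\Big(1+\frac NJ+T\kappa\Big).\tag{18}$$
Since $\varepsilon$ is arbitrary, we may replace $(1+\varepsilon)^2$ by $1+\varepsilon$ after changing $c_3$. For $c\ge c_3$, (14) and (18) then give
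$$\sqrt{\overline W/K}\le\sqrt{A/T}+\sqrt{c_3\kappa}.$$

Substitute this into (13) and divide by $\sqrt K$. The two terms containing $\kappa$ vanish in the static case. In the drifting case they sum to at most $(1+\sqrt{c_3})\sqrt{N/d}$. This proves (3). ∎

## C Matching Schemes: Proof of Theorem 2

**Upper bounds.** Privacy $T$ gives $\phi_T=0$. For (a), take $\varepsilon=1$, and choose $c'$ so that the last term of (3) is at most $\frac12\sqrt{(1-p)^2/8}$. Then $T\le32A/(1-p)^2$. For (b), inequality (3) gives $T\le(1+\varepsilon+o(1))\Lambda$ for every fixed $\varepsilon>0$.

The two baseline schemes are memoryless. The analysis below holds for standard Gaussian $X_i$ and any sequence $(O_t)$.

**Batch partitioning.** Given the history and the $O_t$, the outputs are functions of the batch sums of the $X_i$. Given all batch sums, the conditional mean of a batched user's vector is her batch sum divided by $T$. So the scheme has privacy $T$.

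Put $k=\lfloor K/T\rfloor\ge K/(2T)$. The number of fully online batches is $D\sim\mathrm{Bin}(\lfloor N/T\rfloor,(1-p)^T)$, and $C=T\,\mathbb E\min\{k,D\}$.

For (a), suppose $\Lambda\ge1$ and take $T=\min\{K,\lfloor\Lambda\rfloor\}$. Then $(1-p)^T\ge K/N$, so $\mathbb ED\ge k/2$. Hence $D$ stochastically dominates a binomial variable $D'$ of mean exactly $k/2$. Using $\min\{k,x\}\ge x-x^2/(4k)$,
$$\mathbb E\min\{k,D'\}\ge\frac k2-\frac{k/2+k^2/4}{4k}\ge\frac k4.$$
Therefore $C\ge K/8$.

For (b), put $L=\ln(N/K)$ and take $T=\lfloor(1-L^{-1/2})\Lambda\rfloor$. Then $\mathbb ED\ge ke^{\sqrt L}/2$. Chebyshev's inequality gives $\Pr[D<k]\to0$. Hence $K\ge C\ge(1-o(1))(K-T)=(1-o(1))K$.

**Noisy round robin.** Each user is selected at most $m\le2JK/N+1$ times. Give the server the vectors of all users other than $i$. It is then left with at most $m$ independent observations of $X_i+\mathcal N(0,KI)$. So $\ell_i^{(J)}\le m/(m+K)$, and the privacy is at least
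$$1+\frac Km\ \ge\ 1+\frac13\min\Big\{K,\frac NJ\Big\}.$$
Since $\mathbb E|\mathcal S_t|=(1-p)K$,
$$C=(1-p)^2K-\frac{(1-p)^2}4(2-p)K\ \ge\ \frac{(1-p)^2K}2.$$

The better of the two schemes has privacy $\Omega(\min\{K,\,1+\Lambda+N/J\})$. This completes (a). ∎

## D Weighted Sums: Proof of Theorem 3

Let $V_t\subseteq\mathbb R^N$ be the span of the weight vectors $w_1,\dots,w_t$. By Gaussian conditioning, $\ell_i^{(t)}$ is the $i$-th diagonal entry of the orthogonal projection onto $V_t$. Taking the trace gives $\dim V_J\le N/T$.

Consequently $w_t\notin V_{t-1}$ in at most $N/T$ rounds. These rounds contribute at most $KN/(TJ)$ to the average. In every other round, $\mathcal S_t$ is the support of a vector in $V_{t-1}$ that vanishes on the offline users.

Condition on $\omega_{t-1}$, and give each user an independent exponential clock of rate one. Let $V(s)$ be the space of vectors in $V_{t-1}$ that vanish on all users whose clocks have rung by time $s$. At time $\theta$, these users have the law of the offline set. Let $\operatorname{supp}V(s)$ be the union of the supports of the vectors in $V(s)$, and put
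$$r(s)=\mathbb E\dim V(s),\qquad n(s)=\mathbb E\,|\operatorname{supp}V(s)|.$$
It suffices to show that $n(\theta)\le eNe^{-T\theta}$.

A ringing clock lowers the dimension by one exactly when its user lies in the current support. Hence $r'(s)=-n(s)$.

Since $V(s)\subseteq V_{t-1}$, the projection onto $V(s)$ has diagonal entries at most $1/T$. These entries vanish outside the support. Taking the trace gives $r(s)\le n(s)/T$. Therefore $r'\le-Tr$, and $r(s)\le(N/T)e^{-Ts}$.

If $\theta<1/T$, the required bound exceeds $N$ and is trivial. Otherwise, since $n$ is nonincreasing,
$$\frac{n(\theta)}T\le\int_{\theta-1/T}^{\theta}n(s)\,ds\le r(\theta-1/T)\le\frac{eN}Te^{-T\theta}.$$
As $e^{-T\theta}=(1-p)^T$, the theorem follows. ∎
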